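# Feedback Optimization of Nonholonomic Systems with Smooth Static Control Laws

Claude

*Autonomous unpublished manuscript*

***Abstract*— A fully actuated drift-free system can solve a constrained optimization problem in closed loop by following a projected gradient. With fewer inputs than states, this feedback stalls at non-optimal points, and Brockett's condition excludes asymptotic stabilization by any smooth static law.**

**We show that smooth static feedback optimization is nevertheless possible for every bracket-generating drift-free system. For problems with a compact feasible set, linearly independent active constraints and non-degenerate second-order critical points, we give an explicit law that uses finitely many derivatives of the data at the current state. For sufficiently large gains, every trajectory remains feasible and almost every trajectory converges to a local minimizer. The local minimizers are exactly the points that are asymptotically stable in a measure-theoretic sense.**

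**A second law, constructed offline, also achieves Lyapunov stability and limits every increase of the cost to a prescribed positive tolerance, which in general cannot be zero. As an application, every polynomial bracket-generating drift-free system has a polynomial static feedback that steers almost every state to the origin.**

## I. Introduction

Feedback optimization lets a physical system compute its own optimal operating point. Hauswirth, Bolognani, Hug and Dörfler [1] showed how to do this for a drift-free system on a manifold with inequality constraints. Their projected gradient feedback keeps the state feasible, and when equilibria are isolated, the stable ones are the local minimizers. A rank condition guarantees that the inputs can produce every tangent velocity. Later work mostly concerns plants that settle to a steady state determined by the input [2], [3].

Many drift-free systems, such as vehicles with trailers or bodies reoriented by internal motion, have fewer inputs than states and are controllable only through Lie brackets. Projecting the gradient on the available directions then typically creates continua of spurious equilibria, see [4]. Moreover, if the input fields are independent, no smooth static feedback makes an interior minimizer asymptotically stable [5].

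The established remedies give up time invariance or smoothness. Time-periodic feedback stabilizes a known target [6], and oscillating inputs approximate gradient flows [7]. Discontinuous laws can be derived from value functions [8]. Static laws that add a rotational term to a gradient exist for systems in which first brackets suffice [9], [10]. Densities can be transported by solving subelliptic equations on the whole state space [11]. We know of no smooth static law that handles brackets of arbitrary length, respects constraints, and needs neither the location of the optimum nor a global computation.

This paper provides such a law for every bracket-generating system and every compact, regular, non-degenerate problem (Assumptions 1–3). Three scalar gains must be large enough. The closed loop is then feasible at all times, it converges to a local minimizer from almost every state, and optimality is equivalent to stability in measure (Theorem 1). No convergence rate is claimed, and the input fields must be known exactly.

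The idea is to change the projection. Instead of the admissible field closest to the gradient, we use an admissible field with the same *weighted divergence*. This preserves a certificate of almost global convergence in the sense of Rantzer [12]. The new projection is a differential operator, an instance of Gromov's algebraic solution of underdetermined linear equations [13, §2.3.8], which was used for controllability in [14]. We apply it to a modification of a known smooth projected gradient field [15]. The contribution is this combination, together with a certificate that can be evaluated locally, covers corners and saddle points, and is singular only at local minimizers.

Section II collects the assumptions and facts about densities. Section III constructs the certificate, and Section IV derives the feedback laws. Section V shows why exact descent must be given up and characterizes when a non-optimal point can be left without exceeding its cost. Section VI treats polynomial systems.

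### A. Notation

Throughout, $\mathcal M$ is an $n$-dimensional Riemannian manifold. Volume, divergence, gradients and Hessians refer to its metric. Smooth means $C^\infty$, and an object is smooth on a closed set if it extends smoothly to a neighborhood. The derivative of $f$ along a vector field $Y$ is $Yf$. Standard unit vectors are written $e_i$. Positive constants $c,C$ may change from line to line.

## II. Preliminaries

### A. Drift-free systems

Consider smooth vector fields $X_1,\dots,X_m$ and the plant

$$\dot x=X(x)u:=\sum_{i=1}^m u_iX_i(x). \tag{1}$$

For a word $I=(i,I')$ in the letters $1,\dots,m$, define recursively $X_I:=[X_i,X_{I'}]$. We want (1) to solve

$$\text{minimize }\phi(x)\quad\text{subject to}\quad x\in\mathcal K:=\{x\in\mathcal M\mid g(x)\le0\}, \tag{2}$$

where $\phi:\mathcal M\to\mathbb R$ and $g:\mathcal M\to\mathbb R^p$ are smooth.

**Assumption 1.** *The fields $X_I$ with $|I|\le\ell$ span $T_x\mathcal M$ at every $x\in\mathcal K$.*

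*Remark* 1. The setting of [1] is the case $\ell=1$. If all brackets together fail to span on some open set, the Frobenius theorem gives a first integral on a smaller one. Trajectories confined there can approach a given point only from a null set. The bracket condition must therefore hold at least on a dense set if all problems are to be solved.

### B. Regular and non-degenerate problems

A point $x\in\mathcal K$ is a *KKT point* if $d\phi+\sum_j\mu_j\,dg_j=0$ at $x$ for some $\mu\ge0$ with $\mu_jg_j(x)=0$ for all $j$. Its *face* is the set on which the constraints active at $x$ vanish. A KKT point is *second-order critical* if the Hessian of $\phi+\sum_j\mu_jg_j$ is positive semidefinite on the tangent space of its face.

**Assumption 2.** *The set $\mathcal K$ is non-empty and compact, and the differentials of the active constraints are linearly independent at each of its points.*

**Assumption 3.** *At every second-order critical point, this restricted Hessian is positive definite and the multipliers of the active constraints are positive.*

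The independence and non-degeneracy conditions are generic [16]. Under them, the set $\mathcal Z$ of second-order critical points is the set of local minimizers, all of which are strict. Lemma 4 below shows that $\mathcal Z$ is finite.

Define the slacks $s_j:=-g_j$, their product $s:=\prod_js_j$, and $\Omega:=\operatorname{int}\mathcal K\setminus\mathcal Z$. Near any point the active slacks are part of a coordinate system. Hence $\partial\mathcal K=\mathcal K\cap\{s=0\}$ is a null set, and $s^{-1/2}$ is integrable on $\mathcal K$. Hölder's inequality gives, for measurable $\mathcal A\subset\mathcal K$,

$$\operatorname{vol}\mathcal A\le C\Big(\int_{\mathcal A}s^\ell\Big)^{1/(2\ell+1)}. \tag{3}$$

### C. Densities and almost global convergence

The next two lemmas are a quantitative form of the argument in [12].

**Lemma 1.** *Let $F$ be a smooth vector field on an open set $\mathcal O$, with flow $\Phi_t$ and forward existence time $T_+(x)$. Let $h>0$ be smooth with $f:=\operatorname{div}(hF)\ge0$. Then every Borel function $a\ge0$ satisfies*

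$$\int_{\mathcal O}f(x)\int_0^{T_+(x)}a(\Phi_tx)\,dt\,dx\le\int_{\mathcal O}a\,h. \tag{4}$$

*Proof.* Let $j_t$ be the Jacobian of $\Phi_t$, and let $T_-$ be the backward existence time. Liouville's formula states that

$$\tfrac{d}{dt}\big[h(\Phi_{-t}y)\,j_{-t}(y)\big]=-f(\Phi_{-t}y)\,j_{-t}(y).$$

Since $h>0$, we obtain $\int_0^{T_-(y)}f(\Phi_{-t}y)j_{-t}(y)\,dt\le h(y)$. Multiply by $a(y)$ and integrate. For fixed $t$, the map $\Phi_t$ is a diffeomorphism from $\{T_+>t\}$ onto $\{T_->t\}$. Tonelli's theorem and the substitution $y=\Phi_tx$ give (4). □

**Lemma 2.** *Let $\mathcal Z$ be finite, and let $F$ be a smooth field on $\mathcal K$ that leaves $\Omega$ invariant. Let $h>0$ be smooth on $\Omega$ and bounded outside every neighborhood of $\mathcal Z$, with $f:=\operatorname{div}(hF)>0$ almost everywhere. Then:*

(1) *Almost every trajectory converges to a point of $\mathcal Z$.*

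(2) *Let $\zeta$ be smooth, and let $\mathcal A\subset\Omega\cap\{\zeta=0\}$ be a measurable set of states whose trajectories reach $\{\zeta=1\}$. Then $\int_{\mathcal A}f\le\int_\Omega h\,|F\zeta|$.*

*Proof.* Apply (4) to the indicator of $\{\operatorname{dist}(\cdot,\mathcal Z)\ge1/k\}$. Almost every trajectory spends finite time in each of these sets. Its speed is bounded, so its distance to $\mathcal Z$ tends to zero. As $\mathcal Z$ is finite, this proves (1). For (2), take $a=|F\zeta|$. The inner integral in (4) is then at least one on $\mathcal A$. □

We use the following notion of stability, which goes back to [17].

**Definition 1.** *A point $z\in\mathcal K$ is essentially asymptotically stable if, for every neighborhood $\mathcal U$ of $z$, the volume fraction of states in $B_\epsilon(z)\cap\mathcal K$ whose trajectories remain in $\mathcal U$ and converge to $z$ tends to one as $\epsilon\to0$.*

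## III. Projected Gradient Fields with Positive Divergence

In this section we disregard the plant. Under Assumptions 2 and 3, we construct a descent field $V$ and a weight $\rho$ with $\operatorname{div}(\rho V)>0$ on $\Omega$.

### A. A smooth projected gradient

Let $A:=dg:T_x\mathcal M\to\mathbb R^p$, with adjoint $A^*$, and let $S:=\operatorname{diag}(s_j)$. By Assumption 2, $AA^*+S$ is positive definite on $\mathcal K$. Call its inverse $\Lambda$ and set

$$\begin{aligned}
G&:=I-A^*\Lambda A, & \mu&:=-\Lambda A\operatorname{grad}\phi,\\
W&:=-G\operatorname{grad}\phi=-(\operatorname{grad}\phi+A^*\mu), & E_j&:=-A^*\Lambda e_j .
\end{aligned}$$

Up to a scaling of the slacks, $W$ is the field obtained from squared slack variables [15]. Substituting $AA^*=\Lambda^{-1}-S$ gives

$$G\operatorname{grad}s_j=s_jE_j,\qquad E_j\phi=\mu_j,\qquad E_js_k=\delta_{jk}-s_k\Lambda_{kj}, \tag{5}$$

and $G=G^2+A^*\Lambda S\Lambda A$. Thus $G$ is self-adjoint and positive semidefinite. If $Gv=0$, then $v=A^*\Lambda Av$ and $S\Lambda Av=0$. Together with (5), this shows that $\ker G$ is spanned by the active gradients. The image of $G$ is therefore the tangent space of the face. Furthermore,

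$$Ws_j=-\mu_js_j,\qquad R_1:=-W\phi=\|W\|^2+\sum_js_j\mu_j^2. \tag{6}$$

The set $\mathcal C:=\{x\in\mathcal K\mid R_1(x)=0\}$ consists of the points that are critical for $\phi$ on their own face. At such points $\mu$ is the Lagrange multiplier, possibly with negative entries.

We now amplify the unstable directions of $W$. Let $\theta(t):=e^{1/t}$ for $t<0$ and $\theta(t):=0$ for $t\ge0$. For a gain $\kappa>0$, define

$$\begin{aligned}
H&:=G\Big(\operatorname{Hess}\phi+\sum_j\mu_j\operatorname{Hess}g_j\Big)G,\\
U&:=\sum_j\theta(\mu_j)s_jE_j+G\,\theta(H)W,\\
V&:=W+\kappa U,\\
R&:=R_1+\sum_j\theta(\mu_j)+\operatorname{tr}\theta(H).
\end{aligned}\tag{7}$$

Here $\theta(H)$ is defined by applying $\theta$ to the eigenvalues, which is a smooth operation on self-adjoint maps. All these objects are smooth on $\mathcal K$ and involve at most two derivatives of $\phi$ and $g$. On $\mathcal K$, the residual $R$ is non-negative and vanishes exactly on $\mathcal Z$.

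**Lemma 3.** *The field $V$ vanishes on $\mathcal C$ and satisfies $V\phi\le-R_1$ on $\mathcal K$. Each $Vs_k$ is a smooth multiple of $s_k$. Moreover,*

$$\operatorname{div}(s^\ell V)=s^\ell(\Delta_W+\kappa\Delta_U)$$

*for smooth functions $\Delta_W,\Delta_U$ independent of $\kappa$, with $\Delta_U>0$ on $\mathcal C\setminus\mathcal Z$.*

*Proof.* On $\mathcal C$ we have $W=0$ and $s_j\mu_j=0$, so $U=0$. By (5),

$$U\phi=\sum_j\theta(\mu_j)\mu_js_j-\langle W,\theta(H)W\rangle\le0,$$

$$Us_k=s_k\Big[\theta(\mu_k)-\sum_j\theta(\mu_j)s_j\Lambda_{kj}+\langle E_k,\theta(H)W\rangle\Big].$$

With (6), this proves the first claims. It also shows that $\Delta_Y:=\operatorname{div}Y+\ell\sum_k(Ys_k)/s_k$ is smooth for $Y=W,U$.

Fix $x\in\mathcal C$. There the square bracket equals $\theta(\mu_k)$. The divergence of $\theta(\mu_j)s_jE_j$ at $x$ is $\theta(\mu_j)$. For active $j$ this follows from $E_js_j=1$. For inactive $j$ we have $\mu_j=0$, and both expressions vanish.

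Let $L:=\phi+\sum_j\mu_j(x)g_j$, with frozen multipliers. By (5),

$$W=-G\operatorname{grad}L-\sum_j\mu_j(x)s_jE_j.$$

Only active indices contribute to the sum, and $\operatorname{grad}L(x)=0$. Hence $\nabla_vW=-G(\operatorname{Hess}L)v$ for $v$ tangent to the face, that is, $(\nabla W)G=-H$ at $x$. Since $W(x)=0$,

$$\operatorname{div}(G\theta(H)W)=\operatorname{tr}\big(G\theta(H)\nabla W\big)=-\operatorname{tr}\big(\theta(H)H\big).$$

Altogether, $\Delta_U(x)=(\ell+1)\sum_j\theta(\mu_j)-\operatorname{tr}(\theta(H)H)$. This is positive unless $\mu\ge0$ and $H\succeq0$, which means $x\in\mathcal Z$. □

### B. Construction of the density

Near a minimizer, the residual is a strict Lyapunov function for $V$.

**Lemma 4.** *Every $z\in\mathcal Z$ is isolated in $\mathcal C$. For each $\kappa$, it has a neighborhood in $\mathcal K$ on which $-VR\ge cR$.*

*Proof.* Complete the slacks $\sigma_j$ active at $z$ to coordinates $(\sigma,y)$ centered at $z$. Put $w:=\sum_j\sigma_j+|y|^2$, and write $f\simeq f'$ if $f-f'=O(w^{3/2})$ on $\mathcal K$ near $z$. By Assumption 3,

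$$\phi\simeq\phi(z)+\sum_j\mu_j(z)\sigma_j+\tfrac12y^TH_0y,\qquad \mu_j(z)>0,\quad H_0\succ0.$$

The matrix $G_0$ with entries $\langle\operatorname{grad}y_a,G\operatorname{grad}y_b\rangle(z)$ is positive definite, by the description of $\ker G$. From (5) and (6),

$$W\sigma_j=-\mu_j\sigma_j,\qquad Wy=-G_0H_0y+O(w).$$

If a smooth $f$ satisfies $f\simeq0$, its Taylor expansion contains none of the monomials $1,y_a,\sigma_j,y_ay_b$. Thus $\partial_\sigma f=O(w^{1/2})$ and $\partial_yf=O(w)$, and so $Wf\simeq0$. We may therefore apply $W$ twice to the expansion of $\phi$:

$$\begin{aligned}
R_1&\simeq\sum_j\mu_j(z)^2\sigma_j+y^TH_0G_0H_0y,\\
-WR_1&\simeq\sum_j\mu_j(z)^3\sigma_j+2y^TH_0G_0H_0G_0H_0y.
\end{aligned}$$

Both right-hand sides lie between positive multiples of $w$. In particular, $z$ is isolated in $\mathcal C$.

Since $\mu(z)\ge0$ and $H(z)\succeq0$, the quantities $\theta(\mu_j)$ and $\theta(H)$ vanish to infinite order at $z$. So do $U$ and $R-R_1$. Hence $R\simeq R_1$ and $VR\simeq WR_1$, which proves the inequality. □

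It follows that $\mathcal Z$ is finite and $\mathcal C\setminus\mathcal Z$ is compact. For an integer $N\ge1$ and $\beta\ge1$, define

$$\rho:=s^\ell\,e^{-\beta\phi}\,R^{-N}. \tag{8}$$

**Lemma 5.** *For all sufficiently large $\kappa$, and then all sufficiently large $N$, there are $\beta_0\ge1$ and $c_0>0$ such that*

$$\operatorname{div}(\rho V)\ge c_0\,\rho\quad\text{on }\Omega\quad\text{for all }\beta\ge\beta_0. \tag{9}$$

*Proof.* By Lemma 3,

$$\operatorname{div}(\rho V)\ge\rho\,(Q+\beta R_1),\qquad Q:=\Delta_W+\kappa\Delta_U-N\,\frac{VR}{R}.$$

For large $\kappa$, we have $\Delta_W+\kappa\Delta_U>0$ on the compact set $\mathcal C\setminus\mathcal Z$. As $V=0$ there, $Q>0$ on this set for every $N$.

By Lemma 4, $\mathcal Z$ has a relatively open neighborhood $\mathcal N$ such that $Q\ge1$ on $\mathcal N\setminus\mathcal Z$ for all large $N$. On the compact set $\mathcal K\setminus\mathcal N$, the function $Q$ is continuous, and it is positive wherever $R_1=0$. Hence $Q+\beta_0R_1>0$ there for some $\beta_0$. The resulting lower bound persists for $\beta\ge\beta_0$ because $R_1\ge0$. □

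## IV. Closed-Loop Optimization of Nonholonomic Systems

### A. A projection that preserves divergence

By Assumption 1 there are smooth one-forms $\alpha_I$ near $\mathcal K$ such that $Y=\sum_{|I|\le\ell}\alpha_I(Y)X_I$ for every vector field $Y$. One choice is

$$\alpha_I(Y):=\langle X_I,B^{-1}Y\rangle,\qquad B:=\sum_{|I|\le\ell}X_I\langle X_I,\cdot\rangle. \tag{10}$$

For a function $a$, define $\mathbb R^m$-valued functions recursively by

$$P_i(a):=a\,e_i,\qquad P_{(i,I')}(a):=\operatorname{div}(aX_{I'})\,e_i-P_{I'}\big(\operatorname{div}(aX_i)\big).$$

Finally, set $P(Y):=\sum_{|I|\le\ell}P_I(\alpha_I(Y))$.

**Lemma 6.** *The map $P$ is a linear differential operator of order at most $\ell-1$, and*

$$\operatorname{div}\big(X\,P(Y)\big)=\operatorname{div}Y .$$

*Proof.* The operator $D_Ya:=\operatorname{div}(aY)$ is the Lie derivative along $Y$ of the density $a\cdot\mathrm{vol}$. Hence $D_{[Y,Y']}=D_YD_{Y'}-D_{Y'}D_Y$.

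We claim that $P_I$ has order at most $|I|-1$ and that $\operatorname{div}(XP_I(a))=D_{X_I}a$. This is clear for a single letter. For $I=(i,I')$, induction gives the order bound and

$$\operatorname{div}(XP_I(a))=D_{X_i}D_{X_{I'}}a-D_{X_{I'}}D_{X_i}a=D_{X_I}a.$$

Summing with $a=\alpha_I(Y)$ proves the lemma. □

### B. Convergence, stability and optimality

With $V$, $R$ and $\rho$ from (7) and (8), the feedback law is

$$u:=e^{\beta\phi}\,R^{N+\ell}\,P(\rho V). \tag{11}$$

**Theorem 1.** *Let Assumptions 1–3 hold. Choose $\kappa$, $N$ and $\beta\ge\beta_0$ as in Lemma 5, with $N>n(2\ell+1)$. Then* (11) *extends smoothly to $\mathcal K$, and $u(x)$ depends on $\phi$ and $g$ only through their derivatives of order at most $\ell+1$ at $x$. The closed loop* (1), (11) *has the following properties.*

(1) *Every trajectory starting in $\mathcal K$ exists for all times and remains in $\mathcal K$.*

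(2) *Almost every trajectory converges to a local minimizer of* (2)*.*

(3) *A point is essentially asymptotically stable if and only if it is a local minimizer.*

(4) *For every $\delta>0$ there is $C_\delta$, independent of $\beta\ge\beta_0$, such that*

$$\operatorname{vol}\Big\{x(0)\in\mathcal K\ \Big|\ \sup_{t\ge0}\phi(x(t))>\phi(x(0))+\delta\Big\}\le C_\delta\,e^{-\beta\delta/(4\ell+2)}.$$

*Proof.* The operator $P$ differentiates at most $\ell-1$ times. By the Leibniz rule, $u=sR\,\tilde u$, where $\tilde u$ is a polynomial in $\beta$ of degree at most $\ell-1$ with coefficients smooth on $\mathcal K$. These coefficients contain at most $\ell+1$ derivatives of $\phi$ and $g$.

The field $F:=Xu$ thus vanishes on $\partial\mathcal K\cup\mathcal Z$. Uniqueness of solutions makes $\Omega$ and $\mathcal K$ invariant, and compactness gives (1).

Let $h:=e^{-\beta\phi}R^{-N-\ell}$. This function is bounded outside every neighborhood of $\mathcal Z$, and Lemmas 6 and 5 give

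$$\operatorname{div}(hF)=\operatorname{div}\big(XP(\rho V)\big)=\operatorname{div}(\rho V)\ge c_0\rho>0\quad\text{on }\Omega. \tag{12}$$

Lemma 2(1) proves (2).

For (3), an essentially asymptotically stable point attracts a set of positive volume, so it lies in $\mathcal Z$ by (2). Conversely, let $z\in\mathcal Z$. It suffices to consider neighborhoods $\mathcal U$ whose closure contains no other point of $\mathcal Z$. Choose a smooth $\zeta$ equal to $0$ near $z$ and to $1$ outside $\mathcal U$. Then $\int_\Omega h|F\zeta|<\infty$, since the support of $d\zeta$ misses $\mathcal Z$.

Let $\mathcal A_\epsilon$ be the set of states in $B_\epsilon(z)\cap\Omega$ whose trajectories leave $\mathcal U$. For small $\epsilon$, Lemma 2(2) and (12) give $\int_{\mathcal A_\epsilon}\rho\le C$. Since $R\le C\epsilon$ on this set, $\int_{\mathcal A_\epsilon}s^\ell\le C\epsilon^N$. Inequality (3) yields

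$$\operatorname{vol}\mathcal A_\epsilon\le C\epsilon^{N/(2\ell+1)}=o(\epsilon^n),$$

whereas $\operatorname{vol}(B_\epsilon(z)\cap\mathcal K)\ge c\epsilon^n$ by Assumption 2. Almost all trajectories that remain in $\mathcal U$ converge to $z$. This proves (3).

For (4), choose finitely many intervals $[a,b]$, with $a<b$ and disjoint from the finite set $\phi(\mathcal Z)$, such that for every $x\in\mathcal K$ one of them lies in $[\phi(x)+3\delta/4,\phi(x)+\delta]$. For each interval, let $\mathcal A$ be the set of states in $\Omega$ with $\phi\le a-3\delta/4$ whose trajectories reach $\{\phi\ge b\}$. These sets cover the set in (4).

Take $\zeta=\chi\circ\phi$, where $\chi$ is smooth, equal to $0$ below $a$, and equal to $1$ above $b$. On $\mathcal K\cap\phi^{-1}[a,b]$ the residual $R$ is bounded away from zero. Therefore

$$c\,e^{-\beta a+3\beta\delta/4}\int_{\mathcal A}s^\ell\le c_0\int_{\mathcal A}\rho\le\int_\Omega h|F\zeta|\le C\beta^{\ell-1}e^{-\beta a},$$

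with constants independent of $\beta$. Hence $\int_{\mathcal A}s^\ell\le Ce^{-\beta\delta/2}$. Apply inequality (3) and sum over the intervals. □

*Remark* 2. Without Assumption 3, one can still reach approximate second-order criticality. Given $\epsilon>0$, take $N=0$. The proof of Lemma 5, restricted to the compact set $\{R\ge\epsilon\}\cap\mathcal K$, gives (9) there for large $\kappa$ and $\beta$. Use $u=\theta(\epsilon-R)P(\rho V)$, and apply Lemma 1 on $\{R>\epsilon\}\cap\operatorname{int}\mathcal K$ with $h=1/\theta(\epsilon-R)$. Almost every trajectory spends finite time in $\{R\ge\epsilon'\}$ for each $\epsilon'>\epsilon$, and so $\limsup_tR(x(t))\le\epsilon$.

### C. Guarantees for every trajectory

If the feedback may be designed offline from global knowledge of the problem, the exceptional sets in (3) and (4) can be removed from the stability and cost bounds. The construction passes through a sequence of cells, as is common in feedback motion planning [18].

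**Theorem 2.** *Let Assumptions 1–3 hold and let $\delta>0$. There is a smooth static feedback for* (1) *that leaves $\mathcal K$ invariant and has the following properties.*

(1) *Almost every trajectory converges to a local minimizer.*

(2) *Every trajectory satisfies $\phi(x(t'))\le\phi(x(t))+\delta$ for all $t'\ge t$.*

(3) *A point is a Lyapunov stable equilibrium, relative to $\mathcal K$, if and only if it is a local minimizer.*

*Proof.* We build hypersurfaces that can be crossed only downhill. All levels below are distinct regular values of $\phi$ outside $\phi(\mathcal Z)$. Such levels are dense by Sard's theorem.

Choose finitely many levels so that $[\phi(x),\phi(x)+\delta]$ contains one for each $x\in\mathcal K$. For each $z\in\mathcal Z$, choose a small open ball $\mathcal U_z$ such that $z$ is the unique minimizer on $\mathcal K\cap\overline{\mathcal U}_z$. Then choose levels $c_{z,k}\downarrow\phi(z)$ below all values of $\phi$ on $\mathcal K\cap\partial\mathcal U_z$. The compact sets

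$$\mathcal K_{z,k}:=\mathcal K\cap\mathcal U_z\cap\{\phi\le c_{z,k}\}$$

form a neighborhood basis of $z$ in $\mathcal K$.

Let $\Sigma$ be the union of the finitely many level sets in $\mathcal K$ and of the sets $\mathcal K\cap\mathcal U_z\cap\{\phi=c_{z,k}\}$. This union is null and locally finite away from $\mathcal Z$. Call the components of $\Omega\setminus\Sigma$ *cells*. A *bump* is a smooth non-negative function of integral one with compact support in a cell. We connect bumps in two ways.

*Inside a cell.* Two bumps $b,b'$ in the same cell satisfy $b-b'=\operatorname{div}Y$ for a field $Y$ compactly supported in that cell, because the cell is connected and $\int(b-b')=0$. The input $v=P(Y)$ is supported in the cell, and $\operatorname{div}(Xv)=b-b'$.

*Across $\Sigma$.* Points where some $X_i\phi\ne0$ are dense in $\Sigma\cap\Omega$. Otherwise all $X_i$, and hence all brackets, would be tangent to a piece of hypersurface. Near such a point choose $Y=\pm X_i$ with $Y\phi<0$. Transport a small bump $b_0$ on the upper side along the flow of $Y$, as a density $b_t$, until $b_\tau$ lies on the lower side. The field $Xv:=(\int_0^\tau b_t\,dt)\,Y$ has divergence $b_0-b_\tau$ and satisfies $(Xv)\phi\le0$. Its support can be made arbitrarily small.

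By Lemmas 3, 5 and 2, almost every trajectory of $V$ converges to $\mathcal Z$ within $\Omega$, with strictly decreasing cost. So every cell contains the starting point of such a trajectory. It crosses $\Sigma$ transversally and passes through an infinite sequence of cells that shrink to some $z\in\mathcal Z$.

Given a bump $b$ in the first cell, alternate the two constructions along this sequence, with supports shrinking to $z$. Their sum is locally finite on $\mathcal M\setminus\mathcal Z$, and the divergences telescope. We obtain $v_b\in C^\infty(\mathcal M\setminus\mathcal Z,\mathbb R^m)$, zero outside $\Omega$, with

$$\operatorname{div}(Xv_b)=b,\qquad (Xv_b)\phi\le0\ \text{ on }\Sigma.$$

Choose bumps $b_1,b_2,\dots$ whose positivity sets cover all cells. For sufficiently small $\epsilon_k>0$, the series $v:=\sum_k\epsilon_kv_{b_k}$ converges in $C^\infty(\mathcal M\setminus\mathcal Z)$. Then $\operatorname{div}(Xv)>0$ almost everywhere in $\Omega$.

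Next choose smooth functions $\chi_k\ge0$, compactly supported in $\mathcal M\setminus\mathcal Z$, whose positivity sets cover that set. Scale them so that $\chi:=\sum_k\chi_k$ and $u:=\sum_k\chi_kv$ both converge in $C^\infty(\mathcal M)$. The feedback $u$ vanishes outside $\Omega$, so $\Omega$ and $\mathcal K$ are invariant. Lemma 2 with $h=1/\chi$ gives (1).

Since $(Xu)\phi\le0$ on $\Sigma$ and the levels are regular, Nagumo's theorem shows that the chosen sublevel sets and all $\mathcal K_{z,k}$ are forward invariant. This gives (2) and the stability of each $z\in\mathcal Z$. No other point is stable, by (1). □

*Remark* 3. Suppose that $m<n$ and that the $X_i$ are independent at an interior minimizer. Then "almost every" cannot be replaced by "every" in Theorem 2, since the minimizer would be asymptotically stable, contrary to [5].

## V. Limits of Exact Descent

In [1] the cost never increases. For nonholonomic systems this property can be incompatible with convergence, whatever the control. Consider Brockett's integrator

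$$\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=x_2u_1. \tag{13}$$

**Lemma 7.** *For* (13) *and the problem of minimizing $x_1$ on the unit ball, there is a non-empty open set of feasible states from which no feasible trajectory with non-increasing cost approaches the minimizer.*

*Proof.* Along such a trajectory $u_1\le0$ and $x_2\le1$, so $\frac{d}{dt}(x_3-x_1)=(x_2-1)u_1\ge0$. At the minimizer $(-1,0,0)$ we have $x_3-x_1=1$. The open cap $\{|x|<1,\ x_3-x_1>1\}$ has the required property. □

This problem satisfies Assumptions 1–3, so Theorem 2 fails for $\delta=0$.

For a single initial state, the obstruction has an exact description. Call a feasible point $x_0$ *escapable* if some integrable input gives a trajectory from $x_0$ that is feasible and satisfies $\phi(x(t))<\phi(x_0)$ for all small $t>0$. For a covector $\lambda$ annihilating all $X_i(x_0)$, let $\omega_\lambda$ be the skew-symmetric matrix with entries $\lambda([X_i,X_j](x_0))$.

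**Theorem 3.** *Let $X_1,\dots,X_m$ be independent at $x_0$, and let $k\ge0$. The following are equivalent.*

(1) *The point $x_0$ is escapable for all smooth $\phi,g$ defined near $x_0$ for which it is feasible, is not a KKT point, and has at most $k$ active constraints, with independent differentials.*

(2) *Every non-zero covector $\lambda$ annihilating all $X_i(x_0)$ satisfies $\operatorname{rank}\omega_\lambda>2k$.*

*Proof.* Assume (2). Let $f_a$ run through $\phi-\phi(x_0)$ and the active constraints. By Gordan's alternative, some tangent vector $v$ satisfies $df_a(v)<0$ for all $a$. If the functionals $df_a\circ X(x_0)$ on $\mathbb R^m$ are independent, a constant input decreases all $f_a$.

Otherwise their common kernel $\mathcal E$ has codimension at most $k$. A skew form vanishing on $\mathcal E\times\mathcal E$ has rank at most $2k$. By (2), we can therefore write

$$v=Xw+\sum_r[Xa_r,Xb_r]\quad\text{at }x_0,\qquad w\in\mathbb R^m,\quad a_r,b_r\in\mathcal E.$$

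Let $\gamma$ be the loop in $\mathcal E$, based at $0$, that runs through the parallelograms with sides $a_r,b_r$. For $0<\eta\le1/2$ put $t_j:=(1-\eta)^j$. Let $\Gamma$ traverse $\sqrt{t_j-t_{j+1}}\,\gamma$ during $[t_{j+1},t_j]$, and use the input $u=\dot\xi$ with $\xi(t):=tw+\Gamma(t)$. Then $\int_0^t|u|=O_\eta(\sqrt t)$, and integrating (1) twice gives

$$f_a(x(t))=\sum_iX_if_a(x_0)\,\xi_i(t)+\sum_{i,j}X_iX_jf_a(x_0)\int_0^t\xi_i\,d\xi_j+O_\eta(t^{3/2}).$$

The path $\Gamma$ does not contribute to the first sum. In the second, terms involving $w$ are $O_\eta(t^{3/2})$. Each completed loop contributes its duration times $\sum_r[Xa_r,Xb_r]f_a(x_0)$, and the unfinished loop contributes $O(\eta t)$. Hence

$$f_a(x(t))=t\big(df_a(v)+O(\eta)\big)+O_\eta(t^{3/2}).$$

This is negative for small $\eta$ and then small $t$, which proves (1).

Conversely, let $\lambda\ne0$ have $\operatorname{rank}\omega_\lambda=2k'\le2k$. After a linear change of inputs, $\lambda([X_i,X_j])=0$ for $i,j>k'$. Choose coordinates $(y_1,\dots,y_{n-1},q)$ centered at $x_0$ with $dq=\lambda$ and $X_i=\partial/\partial y_i$ at $x_0$. By adding a quadratic form in $y$ to $q$, we arrange that

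$$\partial_{y_j}(X_iq)(x_0)=0\qquad\text{for }i\le m,\ j>k'.$$

These conditions are compatible with the symmetry of the quadratic form, because $X_jX_iq=X_iX_jq$ at $x_0$ for $k'<i,j\le m$.

Take $g_j:=-y_j$ for $j\le k'$, and $\phi:=q+\sum_{j\le k'}y_j+|y|^2$. Then $x_0$ is not a KKT point. At nearby feasible points with $\phi\le0$ we have $\sum_{j\le k'}|y_j|+|y|^2\le|q|$, and hence $|X_iq|\le C|q|$. An escaping trajectory would satisfy $|\dot q|\le C|u||q|$ with $q(0)=0$. Gronwall's inequality gives $q\equiv0$, and thus $\phi\ge0$, a contradiction. □

In particular, wherever first brackets do not suffice, even an unconstrained problem can have a non-critical point that is not escapable.

## VI. Polynomial Feedback for Polynomial Systems

The operator $P$ preserves rationality. This has a consequence for the classical problem of steering to a point.

**Corollary 1.** *Let $X_1,\dots,X_m$ be polynomial vector fields whose brackets span $\mathbb R^n$ at every point. There is a polynomial static feedback under which almost every trajectory of* (1) *exists for all $t\ge0$ and converges to the origin.*

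*Proof.* The sets on which brackets of length at most $\ell$ fail to span form a decreasing chain of algebraic sets with empty intersection. Hence one of them is empty. For this $\ell$, use (10). The polynomial $b:=\det B$ is positive, so $1/b$ grows at most polynomially, by the Tarski–Seidenberg theorem. The coefficients of $P$ are polynomials divided by $b^\ell$. Set

$$Y:=-|x|^{-2N}x,\qquad h:=b^{-\ell}|x|^{-2(N+\ell)},\qquad u:=P(Y)/h.$$

Then $u$ is polynomial and vanishes at the origin. By Lemma 6, $F:=Xu$ satisfies

$$\operatorname{div}(hF)=(2N-n)|x|^{-2N}\quad\text{on }\mathbb R^n\setminus\{0\}.$$

At infinity, $h(1+|F|)=O(|x|^{L-2N})$ with $L$ independent of $N$. For large $N$, this function is integrable outside every ball around the origin, and the divergence is positive.

Apply Lemma 1 with $a=(1+|F|)\mathbf 1_{\{|x|\ge1/k\}}$. Almost every trajectory has finite duration and finite length in each set $\{|x|\ge1/k\}$. It is therefore bounded, exists for all $t\ge0$, and converges to the origin. □

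As an illustration, consider (13). Here $[X_2,X_1]=\partial/\partial x_3$, and we may take $P(Y)=(Y_1-X_2a,\ Y_2+X_1a)$ with $a=Y_3-x_2Y_1$. For $Y=-|x|^{-6}x$, the input $u=|x|^8P(Y)$ is

$$\begin{aligned}
u_1&=-2x_1|x|^2+6x_2(x_1x_2-x_3),\\
u_2&=-x_2|x|^2-6(x_1+x_2x_3)(x_1x_2-x_3).
\end{aligned}$$

Direct computation gives $\operatorname{div}(|x|^{-8}F)=3|x|^{-6}$, and $|x|^{-8}(1+|F|)=O(|x|^{-4})$ is integrable at infinity. Thus almost every trajectory converges to the origin. The $x_3$-axis consists of equilibria, in agreement with Brockett's condition.

## VII. Conclusion

Full actuation is not needed for smooth static feedback optimization. For bracket-generating drift-free systems and compact, regular, non-degenerate problems, an explicit law with sufficiently large gains maintains feasibility and converges to a local minimizer from almost every state. An offline design also recovers the equivalence between Lyapunov stability and local optimality. In that design, neither the null set of exceptions nor the positive cost tolerance can be removed in general.

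The explicit law slows down near the boundary and near the minimizers. Convergence rates and robustness to errors in the input fields remain open.
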